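# Worst-Case Stopping Criteria for Real-Time MPC: Linear Growth in the Plant Order at Fixed Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping criteria for real-time model predictive control (MPC) divide a problem-dependent quantity by the convergence rate of the solver. This paper determines how far that quantity can be reduced for the projected gradient descent method (PGDM) and the alternating direction method of multipliers (ADMM). We consider linear-quadratic MPC with convex input constraints and the Riccati terminal penalty. Let $n$ be the plant order, and let $\chi$ be the largest Hessian eigenvalue divided by the smallest input weight. For cold or unshifted warm starts, standard step sizes, and sufficiently large $n$ and $\chi$, the worst-case number of iterations needed for local stability is $\Theta(n\chi)$ for PGDM and $\Theta(n\sqrt\chi)$ for ADMM. The worst case ranges over all plants, weights, and horizons. An additional factor $\log(2\chi)$ covers active constraints, inside sublevel sets on which MPC is infinite-horizon optimal. No criterion that knows the solver only through its convergence factor is uniform in the horizon in this way, even for $n=1$.

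## I. Introduction

Real-time MPC interrupts an iterative solver and applies the first input of the unfinished plan. The number of iterations must be small enough for the sampling period and large enough for closed-loop stability.

Several sufficient numbers are known. Fedorová et al. [1] proposed the criterion
$$m>\log(2\bar\eta_1\gamma+2\bar\eta_2\gamma^2)/\log(1/\kappa)\tag{1}$$
for any solver with convergence factor $\kappa$. Its constants describe the value function and the optimal control law, and the authors list their offline computation as a drawback. The work [2] derived small-gain criteria for gradient methods. The paper [3] added a region of attraction, and [4] bounded the closed-loop cost. The authors of [5] treated ADMM with state constraints. In [6], Toeplitz theory gives horizon-independent bounds on the Hessian spectrum for stable plants. To our knowledge, it has not been determined which properties of the plant the numerator of (1) must depend on (see Table I).

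For PGDM and ADMM, the answer is the plant order $n$. The contribution has two parts.

(i) The numerator can be replaced by $O(n\log 2\chi)$ inside the usual sublevel sets, for cold, copied, shifted, and rescaled starts (Theorem 1). For local stability with cold or unshifted warm starts, $O(n)$ suffices (Theorem 2).

(ii) For the latter starts and sufficiently large $n$ and $\chi$, a numerator of order $n$ is necessary (Theorem 3).

The upper bounds use a weighted norm in which the solver still contracts. Exponential weights are classical [7], and exponential decay of sensitivity is known in MPC [8], but those rates depend on the plant. Our weights adapt to its time scales, and their total mass is bounded independently of the pole locations. The closest result of this type that we know is the bound of Boyd and Doyle [9] on the ratio of peak gain to RMS gain.

**Table I. Selected stopping criteria.**

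| Reference | Algorithm | Numerator depends on | Lower bound |
|---|---|---|---|
| [1] | linearly convergent | value function, control law | – |
| [2] | gradient methods | input-to-state gains | – |
| [5] | ADMM | gains, Lipschitz constant | – |
| This paper | PGDM, ADMM | $n$, $\chi$ | ✓ |

*Notation:* We write $\|x\|_Q^2=x^\top Qx$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The constants $C,C_1,\dots$ and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$ are absolute. The matrix $\Gamma=[I\ 0\ \cdots\ 0]$ selects the first stage of a plan.

## II. Preliminaries

Consider the system $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\mathbb R^n$ and stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$. The MPC problem is
$$V_N(x)=\min_{u\in\mathbb U}J(u;x),\qquad J(u;x)=\|x_N\|_P^2+\sum_{k=0}^{N-1}\ell(x_k,u_k),$$
where $x_0=x$, $x_{k+1}=Ax_k+Bu_k$, and $\mathbb U=\mathbb U_0^N$. We write $V=V_N$, denote the minimizer by $u^\star(x)$, and denote the infinite-horizon value by $V_\infty$.

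**Assumption 1.**

- The pair $(A,B)$ is controllable, and $Q,R\succ0$.
- The matrix $P\succ0$ solves the discrete algebraic Riccati equation.
- The set $\mathbb U_0$ is closed and convex, with the origin in its interior.

In condensed form, $J(u;x)=u^\top Hu+2u^\top b(x)+J(0;x)$. Put
$$r=\lambda_{\min}(R),\qquad L=\lambda_{\max}(H),\qquad\chi=L/r.$$
Then $rI\preceq H\preceq LI$. In all proofs we scale the cost so that $r=1$ and $L=\chi$.

Let $\bar R=R+B^\top PB$, $K=\bar R^{-1}B^\top PA$, and $v=\bar R^{1/2}(u+Kx)$. The Riccati equation is equivalent to
$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|v\|^2.\tag{2}$$
Hence a finite or infinite plan costs $\|x\|_P^2+\sum_k\|v_k\|^2$, and $V_0\le V_1\le\dots\le V_\infty$. The matrix $A-BK$ is Schur stable. In the delay variable $w$, the transfer function from $v$ to $u$ is
$$S(w)=\sum_{k\ge0}S_kw^k=\big(I-wK(I-w(A-BK))^{-1}B\big)\bar R^{-1/2}.$$
The lower triangular block Toeplitz matrix $\mathbf S=(S_{i-j})_{0\le i,j<N}$ satisfies
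$$H^{-1}=\mathbf S\mathbf S^\top,\qquad\|\mathbf S\|\le1,\qquad\bar R^{1/2}\Gamma\mathbf S=\Gamma.\tag{3}$$

**Assumption 2.** The level $\bar V\in(0,\infty]$ is such that $V_{N-1}(x)<\bar V$ implies $V_{N-1}(x)=V_\infty(x)$.

Such a level always exists, by the argument of [10]. Suppose that $-Kx\in\mathbb U_0$ on the ellipsoid $\|x\|_P^2\le c$, and take
$$\bar V=c+(N-1)\,c\,\lambda_{\min}(Q)/\lambda_{\max}(P).$$
A plan of length $N-1$ and cost below $\bar V$ visits the ellipsoid, and it can be continued from there with $v=0$. Without constraints, one may take $\bar V=\infty$.

## III. Order-Based Stopping Criterion

Let $\Pi$ be the projection onto $\mathbb U$. We write both solvers as iterations on a variable $s$ whose projection is the current plan. After $m$ iterations, the controller applies $u(t)=\Gamma\Pi s^m(t)$.

**Example 1 (PGDM).** With $\rho=L$,
$$s^{j+1}=\Pi s^j-(H\Pi s^j+b)/\rho,\qquad\kappa:=1-1/\chi.$$

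**Example 2 (ADMM).** With $\rho=\sqrt{rL}$,
$$s^{j+1}=s^j-\Pi s^j+(H+\rho I)^{-1}\big(\rho(2\Pi s^j-s^j)-b\big),\qquad\kappa:=1-\frac1{1+\sqrt\chi}.$$
Here $\Pi s^j$ is the feasible ADMM iterate and $\rho(s^j-\Pi s^j)$ is the multiplier.

Both iterations are $\kappa$-contractions (see [11] for ADMM). Their fixed point is $s^\star=u^\star-g/\rho$, where $g=Hu^\star+b$.

**Assumption 3.** For $t\ge1$, each stage of the initial guess satisfies
$$\|s^0_k(t)\|\le\max\{\|s^m_k(t-1)\|,\|s^m_{k+1}(t-1)\|\},\qquad s_N^m:=0.$$

This allows copying the previous iterate, or shifting it and appending zero or its last stage. The result may then be scaled down as in [1]. A special case is
$$s^0(t)=\theta s^m(t-1),\qquad\theta\in[0,1]\text{ fixed},\tag{4}$$
which includes the cold start $\theta=0$ and the usual warm start $\theta=1$. Stability refers to the joint state $(x(t),s^0(t))$.

Contraction alone cannot give a criterion in terms of $n$, $\chi$, and $\kappa$.

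**Example 3.** Take $A=B=R=1$ and $Q=1/(N(N+1))$. Then $P=1/N$ and $K=1/(N+1)$. Since $\|\mathbf S^{-1}\|\le\sqrt{1+P}\,(1+NK)$, we have $\chi\le8$. Near the origin, $u_k^\star=-K(1-K)^kx$, so $\|u^\star\|\ge K|x|\sqrt N/e$. If $\kappa^m\sqrt N\ge e$, the iterates
$$u^0=0,\qquad u^j=u^\star+\kappa^{j-m}Kx\,\Gamma^\top\quad(j\ge1)$$
contract with factor $\kappa$. However, $\Gamma u^m=0$, so the state never moves.

We therefore use the structure of the two solvers, through the following weights.

**Proposition 1.** Let Assumption 1 hold, and let $0<\eta\le1/2$. There are weights $1=\omega_0\ge\omega_1\ge\dots>0$ with $\omega_k\le2\omega_{k+1}$ such that $W=\operatorname{diag}(\omega_kI)_{k<N}$ satisfies
$$\|W^{\pm1}\mathbf SW^{\mp1}-\mathbf S\|\le\eta,\qquad\Omega:=\sum_{k<N}\omega_k^2\le\eta^{-Cn}.\tag{5}$$

*Proof.* The proof has three steps.

*Step 1: time scales.* By (2), the map $(P^{1/2}x,v)\mapsto(P^{1/2}(Ax+Bu),u)$ is a contraction. Dilate it to an orthogonal matrix, and regard the added coordinates as inputs and outputs. Then $S$ is a block of a square stable transfer function $\Theta$ of degree at most $n$ that is unitary on $|w|=1$.

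By Potapov's theorem [12], such a function is a constant unitary matrix times at most $n$ factors $I+(b_l(w)-1)E_l$. Here $E_l$ is an orthogonal projection of rank one, and $b_l$ is an automorphism of the unit disc with $b_l(0)=1-\delta_l\in[0,1)$. In $L^2$ of the circle,
$$\|b_l-1\|_2^2=2\delta_l,\qquad\|b_l'\|_2^2=\frac{1+(1-\delta_l)^2}{1-(1-\delta_l)^2}\le\frac1{\delta_l}.$$

Given $\tau\ge1$, delete the factors with $\tau\delta_l\le1$. In the Frobenius $L^2$ norm, each deletion changes the product by at most $\sqrt{2\delta_l}$. Each remaining factor contributes at most $\delta_l^{-1/2}$ to the norm of the derivative. Parseval's identity gives
$$\sigma(\tau):=\Big(\sum_{k\ge\tau}\|S_k\|_F^2\Big)^{1/2}\le\sqrt{\frac2\tau}\sum_le^{-|\log(\tau\delta_l)|/2}.\tag{6}$$

*Step 2: the weights.* Add the scale $\delta_0=1$, fix $0<\mu\le1$, and define for $y\ge0$
$$a(y)=\frac1\mu\sum_le^{-|y+\log\delta_l|/4},\qquad\alpha=\frac a{1+a},\qquad\Phi(y)=\int_0^y\alpha,\qquad\psi(y)^2=\alpha(y)e^{\Phi(y)-y}.$$
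Almost everywhere, $|a'|\le a/4$ and $(\log\psi^2)'=(a'/a-1)/(1+a)$. Therefore
$$0\le-\psi'/\psi\le1/(1+a).\tag{7}$$
The weights $\omega_k=\psi(\log(k+1))/\psi(0)$ are thus nonincreasing, and $\omega_k\le2\omega_{k+1}$.

Since $\psi(0)^2\ge1/2$, comparison with $\int_0^\infty\psi^2e^y\,dy=e^{\Phi(\infty)}-1$ gives $\Omega\le2e^{\Phi(\infty)}$. Moreover,
$$\Phi(\infty)\le(n+1)\int_{\mathbb R}\min\{1,\mu^{-1}e^{-|y|/4}\}\,dy=8(n+1)(1+\log(1/\mu)).$$
It remains to bound the norms in (5) by $C\mu$, since we can then choose $\mu\asymp\eta$.

*Step 3: the norm bound.* Both norms are at most the norm of the scalar matrix with entries
$$X_{ij}=\|S_{i-j}\|(\omega_j/\omega_i-1)\quad(i>j)$$
and zeros elsewhere. Split the indices into the sets $I_q=\{k:2^q\le k+1<2^{q+1}\}$, and let $X^{qp}$ be the block on $I_q\times I_p$. A subscript $q$ on $a,\alpha,\Phi,\psi$ denotes evaluation at $q\log2$. The functions $a,\alpha,e^\Phi,\psi$ change by bounded factors on intervals of bounded length, and (6) gives $\sigma(2^q)\lesssim\mu a_q2^{-q/2}$.

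If $p\in\{q-1,q\}$, then (7) gives $\omega_j/\omega_i-1\lesssim(i-j)/(2^q(1+a_q))$ on the block. Bounding row and column sums, and applying Cauchy–Schwarz on dyadic ranges, we get
$$\|X^{qp}\|\lesssim\frac{\sum_{k<2^{q+1}}k\|S_k\|}{2^q(1+a_q)}\lesssim\frac{\mu\sum_{d\le q}2^da_d}{2^q(1+a_q)}\lesssim\mu.$$
The last step uses $a_d\le2^{(q-d)/4}a_q$.

If $p\le q-2$, then $i-j\ge2^{q-1}$ on the block. Its Frobenius norm and (7) give
$$\|X^{qp}\|\le2^{p/2}\sigma(2^{q-1})\frac{\psi_p-\psi_{q+1}}{\psi_{q+1}}\lesssim\mu\sum_{d=p}^q2^{(p-d)/2}G_{qd},$$
where, for $d\le q$,
$$G_{qd}:=\frac{2^{(d-q)/2}a_q\psi_d}{(1+a_d)\psi_q}=\sqrt{\alpha_q\alpha_d}\,\frac{1+a_q}{1+a_d}\,e^{(\Phi_d-\Phi_q)/2}\le\sqrt{\alpha_q\alpha_d}\,e^{-|\Phi_q-\Phi_d|/4}.$$
The inequality follows from $(\log(1+a))'\le\Phi'/4$. For every $q$,
$$\sum_{d\ge0}\alpha_de^{-|\Phi_q-\Phi_d|/4}\lesssim\int_0^\infty\Phi'(y)e^{-|\Phi_q-\Phi(y)|/4}\,dy\le8.$$
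The Schur test with the vector $(\sqrt{\alpha_q})_q$ therefore gives $\|G\|\lesssim1$. The triangular matrix $(2^{(p-d)/2})_{d\ge p}$ is also bounded. Hence the matrix of block norms, and with it $X$, has norm $O(\mu)$. ∎

The next estimate shows that $\Omega$ acts as an effective horizon. Let $v^\star(x)$ be the sequence of variables $v_k$ along $u^\star(x)$. Along a trajectory, put
$$\Delta_t=\ell(x(t),u(t))+V_\infty(x(t+1))-V_\infty(x(t))\ge0,\qquad D_T=\sum_{t<T}\Delta_t.$$

**Proposition 2.** Let Assumptions 1 and 2 hold, and let $W$ be as above. If admissible inputs produce states with $V_\infty(x(t))<\bar V$ for $0\le t\le T$, then
$$\sum_{t=0}^T\|Wu^\star(x(t))\|^2\le4\Omega\big(V(x(0))+D_T\big).$$
The same bound holds for $v^\star$.

*Proof.* From a state of finite value, the admissible sequences $v$ form a nonempty closed convex subset of $\ell^2$. The optimal sequence is its element of least norm. The squared distance of any admissible $v$ from the optimum is therefore at most its excess cost. For $t\le T$ we have $V(x(t))=V_\infty(x(t))$, so the optimum starts with $v^\star(x(t))$.

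Continue the trajectory optimally after time $T$. Its total cost is $V(x(0))+D_T$, which bounds both $\sum_t\|u(t)\|^2$ and $\sum_t\|v(t)\|^2$.

Fix $t\le T$ and $\tau\le N$. Follow this trajectory from $x(t)$ for $\tau$ steps, and act optimally afterwards. The distance bound for this plan gives
$$\sum_{k<\tau}\|v^\star_k(x(t))-v(t+k)\|^2\le\sum_{i=t}^{t+\tau-1}\Delta_i.$$
The same holds for $u$, because $\mathbf S$ is a lower triangular contraction.

Write $\omega_k^2=\sum_{\tau=k+1}^N\nu_\tau$ with $\nu_\tau\ge0$, so that $\sum_\tau\tau\nu_\tau=\Omega$. Multiplying by $\nu_\tau$ and summing gives
$$\sum_{t\le T}\sum_{k<N}\omega_k^2\|u_k^\star(x(t))-u(t+k)\|^2\le\Omega D_T,$$
and likewise for $v$. The triangle inequality completes the proof. ∎

**Theorem 1 (Order-based stopping criterion).** Let Assumptions 1–3 hold, let $0<\varepsilon\le1$, and run either solver with
$$m\ge C_1\frac{n\log(2\chi)+\log(1/\varepsilon)}{1-\kappa}.\tag{8}$$
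Then the origin is asymptotically stable. Moreover, put $E=V(x(0))+r\|s^0(0)\|^2$. Whenever $V(x(0))+\varepsilon E<\bar V$, the joint state converges to zero and
$$\sum_{t\ge0}\ell(x(t),u(t))\le V(x(0))+\varepsilon E.$$

*Proof.* Apply Proposition 1 with $\eta=1/(24L^2)$.

*Step 1: weighted contraction.* Put $H_W=WHW^{-1}$. By (3) and (5), $\|H_W^{-1}-H^{-1}\|\le3\eta$, and hence $\|H_W-H\|\le1/4$. The maps $\Pi$ and $2\Pi-I$ act stage by stage, so they are nonexpansive in the norm $\|W\cdot\|$.

In this norm, PGDM has Lipschitz constant at most $\|I-H_W/L\|\le\kappa+(1-\kappa)/4$.

Up to a constant vector, ADMM is the map $s\mapsto\frac12s+\frac12Y(2\Pi s-s)$, where $Y=2\rho(\rho I+H)^{-1}-I$. The resolvent identity gives
$$\|WYW^{-1}\|\le\frac{\rho-1}{\rho+1}+\frac1{2(\rho+1)},$$
so ADMM obeys the same bound $\kappa+(1-\kappa)/4$. Thus $m$ iterations of either solver contract by $\beta:=e^{-3m(1-\kappa)/4}$. For sufficiently large $C_1$, (5) and (8) give
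$$70^2\beta^2L\Omega\le\varepsilon.\tag{9}$$

*Step 2: loss in one sample.* Let $z=\Gamma(s^m-s^\star)$ and $d=u(t)-u_0^\star$. Optimality of $u^\star$ and the projection inequality give
$$0\le g_0^\top d\le\rho(z^\top d-\|d\|^2).$$
Since $\rho\le L$, replacing $u_0^\star$ by $u(t)$ increases $J$ by at most
$$2g_0^\top d+L\|d\|^2\le L(2z^\top d-\|d\|^2)\le L\|z\|^2.$$
With $e_t=\|W(s^m(t)-s^\star(x(t)))\|\ge\|z\|$, it follows that
$$\ell(x(t),u(t))+V_{N-1}(x(t+1))\le V(x(t))+Le_t^2.\tag{10}$$
If the right side is below $\bar V$, Assumption 2 yields $\Delta_t\le Le_t^2$.

*Step 3: closing the loop.* We prove by induction on $T$ that $\Delta_t\le Le_t^2$ for $t<T$ and $L\sum_{t<T}e_t^2\le\varepsilon E$. The case $T=0$ is empty. Given the claim for $T$, we have $V_\infty(x(t))\le V(x(0))+\varepsilon E<\bar V$ for $t\le T$, so Proposition 2 applies.

Since $g=\mathbf S^{-\top}v^\star$ and $\|W\mathbf S^{-\top}W^{-1}\|\le2\sqrt L\le2\rho$,
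$$y_t:=\|Ws^\star(x(t))\|\le\|Wu^\star(x(t))\|+2\|Wv^\star(x(t))\|.$$
Taking Euclidean norms over $0\le t\le T$, we obtain $\|y\|\le6\sqrt{2\Omega E}$.

Assumption 3 gives $\|Ws^0(t)\|\le3\|Ws^m(t-1)\|$. Therefore
$$e_0\le\beta(y_0+\|s^0(0)\|),\qquad e_t\le\beta(y_t+3y_{t-1}+3e_{t-1}).$$
As $\beta\le1/6$, these imply $\|e\|\le2\beta(4\|y\|+\|s^0(0)\|)\le70\beta\sqrt{\Omega E}$. By (9), $L\sum_{t\le T}e_t^2\le\varepsilon E$. At time $T$, the right side of (10) is then at most $V(x(0))+\varepsilon E<\bar V$. This completes the induction.

Summing the definition of $\Delta_t$ proves the cost bound. It follows that $\sum_t\|x(t)\|_Q^2$ and $\sum_t\|Ws^m(t)\|^2$ are bounded by fixed multiples of $E$. This gives both Lyapunov stability and convergence. ∎

Near the origin the factor $\log(2\chi)$ can be removed, by using different weights in different parts of the spectrum. There the constraints are inactive in all $m$ iterations, and
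$$s^m-u^\star=p(H)(s^0-u^\star),\qquad p(\lambda)=\begin{cases}(1-\lambda/\rho)^m&\text{for PGDM},\\(1+\lambda/\rho)^{-m}&\text{for ADMM}.\end{cases}\tag{11}$$

**Theorem 2 (Local criterion).** Let Assumption 1 hold, and initialize either solver by (4). If $m\ge C_2n/(1-\kappa)$, then the origin is locally exponentially stable.

*Proof.* It suffices to show that every solution of the unconstrained linear closed loop tends to zero. In that system, $\Delta_t=\|v(t)\|^2$.

Let $\mathcal C$ be the boundary of the set $\{1/2\le|\lambda|\le3L/2,\ |\arg\lambda|\le\pi/6\}$. On $\mathcal C$,
$$\|(I-\lambda H^{-1})^{-1}\|\le2,\qquad|p(\lambda)|\le(1+|\lambda|)^{-m(1-\kappa)/10}.$$
The second bound follows from $|1-\lambda/L|^2\le1-(\sqrt3-3/2)|\lambda|/L$ for PGDM, and from Bernoulli's inequality for ADMM.

For each $\lambda\in\mathcal C$, let $W_\lambda$ be given by Proposition 1 with $\eta=1/(12|\lambda|)$. Then
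$$\|W_\lambda(I-\lambda H^{-1})^{-1}W_\lambda^{-1}\|\le4,\qquad\|W_\lambda\mathbf S^\top W_\lambda^{-1}\|\le2.$$
By (3), every plan $u$ satisfies
$$\|\bar R^{1/2}\Gamma(H-\lambda I)^{-1}u\|=\|\Gamma\mathbf S^\top(I-\lambda H^{-1})^{-1}u\|\le8\|W_\lambda u\|.\tag{12}$$

Write $U(t)=u^\star(x(t))$ and $U(-1)=0$. Iterating (11) gives
$$v(t)=\bar R^{1/2}\Gamma\Big[\theta^tp(H)^{t+1}s^0(0)+\sum_{j=0}^t\theta^jp(H)^{j+1}\big(\theta U(t-j-1)-U(t-j)\big)\Big].$$
The contribution of $s^0(0)$ has a finite $\ell^2$ norm $c_*$. In the remaining terms, express $p(H)^{j+1}$ by Cauchy's formula on $\mathcal C$. Minkowski's inequality, (12), and Proposition 2 yield
$$\sqrt{D_{T+1}}\le c_*+C\sqrt{V(x(0))+D_T}\int_{\mathcal C}\frac{|p(\lambda)|}{1-|p(\lambda)|}(1+|\lambda|)^{Cn}\,|d\lambda|.$$
For sufficiently large $C_2$, the coefficient of the square root is at most $1/2$, uniformly in $L$. Hence $D_T$ is bounded and the total cost is finite. Thus $x(t)\to0$, and $s^m(t)\to0$ follows from (11). ∎

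## IV. Worst-Case Study

We now construct plants showing that the factor $n$ is necessary. They are specified through $S$, using a form of inverse optimality [13]. A complex system with one input is regarded as a real system with two inputs and twice as many states.

**Proposition 3.** Let $S$ be a complex scalar rational function of degree $d\ge1$, analytic on the closed unit disc, with $\|S\|_\infty<1$ and $S_0>0$. Then $S$ arises from a problem satisfying Assumption 1 with $R=1$ and at most $d+1$ complex states.

*Proof.* Take a minimal realization $\xi^+=A_0\xi+B_0v$, $u=C_0\xi+S_0v$. The strict bounded real lemma provides $P_0\succ0$ such that
$$\|\xi\|_{P_0}^2+|v|^2-\|\xi^+\|_{P_0}^2-|u|^2$$
is positive definite in $(\xi,v)$. Completing the square in $v$ writes this form as $\|\xi\|_{Q_0}^2+|y^+|^2$, where $Q_0\succ0$ and $y^+$ is linear in $(\xi,v)$.

Substitute $v=(u-C_0\xi)/S_0$, and use the state $(\xi,y)$. Then (2) holds with $Q=\operatorname{diag}(Q_0,1)$ and $P=\operatorname{diag}(P_0,1)$. Restricting to the reachable subspace preserves (2) and $S$, and gives controllability. ∎

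For such a problem, put
$$\mathbf z(w)=(w^{-k})_{k<N},\qquad p_w=\frac{(1-\theta w)p}{1-\theta wp}.$$
Along the exponential trajectory with $v(t)=w^{-t}$, superposition gives $S(w)\mathbf z(w)=u^\star(x(0))+\mathbf S\mathbf z(w)$. By (4) and (11), the corresponding exponential solver error is $-p_w(H)u^\star(x(t))$. Its first stage must equal $S_0v(t)$. The closed loop is therefore unstable if, for some $0<|w|<1$,
$$S_0+\Gamma p_w(H)\big(S(w)I-\mathbf S\big)\mathbf z(w)=0.\tag{13}$$

**Theorem 3 (Lower bound).** There is an absolute constant $\chi_0$ with the following property. Fix either solver, $\chi\ge\chi_0$, $\theta\in[0,1]$, and $m\ge1$. There is a problem satisfying Assumption 1, with four inputs,
$$r=\lambda_{\min}(H)=1,\qquad L=\chi,\qquad n\le C_3\big(1+m(1-\kappa)\big),$$
for which $m$ iterations initialized by (4) leave the origin unstable. This holds for every set $\mathbb U_0$ allowed by Assumption 1.

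*Proof.* Let $h$ be a large absolute constant. Implied constants below do not depend on $h$. Set $\chi_0=h^4$, so that $\rho\ge h^2$, and put
$$\tau=\frac{hm}\rho,\qquad\tilde p=p_{-1}=\frac{(1+\theta)p}{1+\theta p},\qquad\tilde q(\lambda)=\frac{1-\tilde p(\lambda)}\lambda.$$
Let $d=0$ if $\tau\le\frac14\log h$, and $d=\lceil24h\tau\rceil$ otherwise. The proof has four steps.

*Step 1: a Hessian with $d$ time scales.* On $|w|=1$, define
$$f(w)=\frac16\operatorname{Im}\sum_{l=1}^d\frac{\delta_lw}{1-(1-\delta_l)w},\qquad\delta_l=2^{-l}.$$
With $\xi=|1-w|$, the $l$-th imaginary part has modulus at most
$$\frac{\delta_l\xi}{\delta_l^2+\xi^2/2}\le\min\{\xi/\delta_l,\,2\delta_l/\xi\}.$$
Summing two geometric series gives $|f|\le1$.

Let $\mathcal T$ be the infinite Toeplitz matrix with symbol $f$. Let $\Lambda(\phi)$ be the sum of the entries in the first column of $\phi(hI+\mathcal T)$.

For $|z|<1$, split $\log(1-zf)=g_-+g_+$ into negative and nonnegative frequencies. Then $(1-zf)e^{-g_+}=e^{g_-}$ has nonnegative-frequency part $1$. So $e^{-g_+}$ is the generating function of the first column of $(I-z\mathcal T)^{-1}$. This is the Spitzer–Baxter identity [14]. The sum of that column is
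$$\Psi(z)=\exp\sum_{j\ge1}\gamma_jz^j/j,$$
where $\gamma_j$ is the sum of the Fourier coefficients of $f^j$ with nonnegative index. In particular, $\gamma_1=-id/12$.

We bound the other $\gamma_j$ by the argument of [9]. The Hankel matrix of the positive-index coefficients of $f^j$ has norm at most $1$. It has rank at most $jd$, because $f^j$ has at most $jd$ poles outside the disc. Its diagonal and first superdiagonal contain all these coefficients, and the absolute sum of each is bounded by the nuclear norm. Hence $|\gamma_j|\le1+2jd$, and
$$\log\Psi(z)=-idz/12+O(d|z|^2),\qquad|z|\le1/2.\tag{14}$$
With $\lambda=h(1+\zeta)$, Cauchy's formula gives
$$\Lambda(\phi)=\frac1{2\pi i}\oint\phi(h(1+\zeta))\,\Psi\Big(\frac1{h\zeta}\Big)\frac{d\zeta}\zeta.\tag{15}$$
The contour is any centered circle of radius above $1/h$ on and inside which $\phi(h(1+\zeta))$ is analytic.

*Step 2: amplification of the solver error.* We claim that
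$$\Lambda(\tilde p)\ne0,\qquad|\Lambda(\tilde q)|\lesssim h^{-3/4}|\Lambda(\tilde p)|.\tag{16}$$
For both solvers, $\log p=-\tau(1+\zeta)+O(\tau/h)$ on $|\zeta|\le3$.

If $d=0$, then $\Lambda(\phi)=\phi(h)$. The claim follows from $\tilde p(h)\ge p(h)\gtrsim h^{-1/4}$ and $0\le\tilde q(h)\le1/h$.

Otherwise $\tau>\frac14\log h$ is large. On $1/2\le|\zeta|\le3$, (14) gives $\log\Psi(1/(h\zeta))=-2i\tau/\zeta+O(\tau/h)$. Hence $p\Psi=e^{\tau\varphi}$, with an analytic function
$$\varphi(\zeta)=-1-\zeta-2i/\zeta+O(1/h).$$
By Cauchy's estimates and Rouché's theorem, $\varphi$ has a critical point $\zeta_*=-(1+i)+O(1/h)$. At this point $\operatorname{Re}\varphi(\zeta_*)=1+O(1/h)$. Comparing second derivatives in $\vartheta$ gives
$$\varphi(\zeta_*e^{i\vartheta})-\varphi(\zeta_*)=2(1+i)(\cos\vartheta-1)+O(\vartheta^2/h),\qquad|\vartheta|\le\pi.$$
By Laplace's method, $\int_{-\pi}^{\pi}e^{2\tau(1+i)(\cos\vartheta-1)}d\vartheta$ is asymptotic to $\sqrt{\pi/((1+i)\tau)}$. The error term changes this integral by $O(\tau^{-1/2}/h)$. On the circle through $\zeta_*$, we therefore have
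$$|\Lambda(p)|\asymp\oint|p\Psi|\,|d\zeta|\asymp Z:=\tau^{-1/2}e^{\tau\operatorname{Re}\varphi(\zeta_*)}\ge e^{0.95\tau}.$$

Apply (15) to $q=(1-p)/\lambda$ on the same circle, where $|\lambda|\gtrsim h$. The term $1/\lambda$ contributes zero, because its integrand is analytic outside the circle and decays like $\zeta^{-2}$. Thus $|\Lambda(q)|\lesssim Z/h$.

Finally, put $\varrho=\theta(1+\theta)p^2/(1+\theta p)$. Then
$$\tilde p=(1+\theta)p-\varrho,\qquad\tilde q=(1+\theta)q-\theta/\lambda+\varrho/\lambda.$$
We have $|\Lambda(1/\lambda)|=|\Psi(-1/h)|/h=e^{O(\tau/h)}/h$. On the disc $|\zeta|\le0.9$ we have $|p|\le1/2$, and on its boundary
$$|p^2\Psi|\le\exp\Big(\tau\big(-2+2\sqrt{0.9^2+0.9^{-2}}+O(1/h)\big)\Big)\le e^{0.9\tau}.$$
So $|\Lambda(\varrho)|\lesssim e^{0.9\tau}$ and $|\Lambda(\varrho/\lambda)|\lesssim e^{0.9\tau}/h$. Hence $|\Lambda(\tilde p)|\asymp Z$ and $|\Lambda(\tilde q)|\lesssim Z/h$, which proves (16).

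*Step 3: a finite horizon.* By Fejér–Riesz factorization, $h+f=|F|^2$ on the circle. Here $F$ is rational of degree at most $d$, has no zeros or poles in the closed disc, and satisfies $F(0)>0$. Let $\mathbf F_N$ be its lower triangular Toeplitz matrix, and put $H_N=\mathbf F_N^*\mathbf F_N$. The bounds on $|F|$ and $|1/F|$ give $\|H_N-hI\|\le1$. Also, $H_N\to hI+\mathcal T$ strongly.

The coefficients of $F$ decay geometrically. For small $\epsilon>0$, conjugation by $\operatorname{diag}(e^{\epsilon k})$ therefore keeps the norm of $H_N-hI$ below $2$, for every $N$. Expanding $\tilde p$ and $\tilde q$ about $h$ shows that the first columns of $\tilde p(H_N)$ and $\tilde q(H_N)$ decay geometrically, uniformly in $N$.

Let $\mathbf 1$ be the vector of ones. The entries of $\mathbf F_N^*\mathbf 1$ are uniformly bounded, and each tends to $\overline{F(1)}$. By dominated convergence,
$$\Gamma\tilde p(H_N)\mathbf 1\to\overline{\Lambda(\tilde p)},\qquad\Gamma\tilde q(H_N)\mathbf F_N^*\mathbf 1\to\overline{F(1)\Lambda(\tilde q)}.$$
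Since $|F(1)|=\sqrt h$, (16) allows us to fix $N$ such that
$$\sigma_N:=\frac1{F(1)}+\frac{\Gamma\tilde q(H_N)\mathbf F_N^*\mathbf 1}{\Gamma\tilde p(H_N)\mathbf 1}=O(h^{-1/4}).$$
For sufficiently large $h$, this gives $|\sigma_N|<1/4$.

*Step 4: two slow modes.* For $0<a<1$, define
$$b_a(w)=\frac{a-w}{1-aw},\qquad S^a=\frac1F+\frac14b_a(1-b_a).$$
This function has degree at most $d+2$, with $S^a(0)>0$ and $\|S^a\|_\infty\le(h-1)^{-1/2}+1/2<1$. Realize $w\mapsto S^a(-w)$ by Proposition 3.

Let $\mathbf S^a$ and $H^a$ be the matrices associated with $S^a$. After conjugation by $\operatorname{diag}((-1)^k)$, the left side of (13) at the point $-w$ becomes
$$S_0^a+\Gamma p_{-w}(H^a)\big(S^a(w)I-\mathbf S^a\big)\mathbf z(w).\tag{17}$$
Put $w=b_a(\beta)$ with $|\beta|<1$, so that $b_a(w)=\beta$. As $a\uparrow1$, we have $\mathbf S^a\to\mathbf F_N^{-1}$ and $H^a\to H_N$, and $w\to1$ locally uniformly in $\beta$. Since $(I-\tilde p(H_N))\mathbf F_N^{-1}=\tilde q(H_N)\mathbf F_N^*$, expression (17) converges locally uniformly to
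$$\big(\Gamma\tilde p(H_N)\mathbf 1\big)\big(\sigma_N+\tfrac14\beta(1-\beta)\big).$$
The roots of this quadratic have product $-4\sigma_N$, so one lies in the open unit disc. By Hurwitz's theorem, (17) has a zero with $0<|w|<1$ when $a$ is close to $1$. The closed loop is then unstable.

For such $a$, the spectrum of $H^a$ lies in $(1,\chi)$. Append two real inputs with zero columns in $B$ and weights $1$ and $\chi$. They decouple from the unstable mode and give the stated extreme eigenvalues. The real order is at most $2(d+3)$, and $\tau\le2hm(1-\kappa)$, which gives the bound on $n$. The constraints are inactive near the origin, so they do not affect the instability. ∎

Fix $\theta$. Let $m^\star(n,\chi)$ be the least count beyond which the origin is locally stable for every problem of order at most $n$ with $L/r=\chi$. For $n\ge4C_3$ and $\chi\ge\chi_0$, Theorems 2 and 3 give
$$m^\star_{\rm PGDM}(n,\chi)\asymp n\chi,\qquad m^\star_{\rm ADMM}(n,\chi)\asymp n\sqrt\chi.$$
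Every count below a constant multiple of these values fails on some problem in the class. For fixed $\varepsilon$, criterion (8) is therefore optimal up to the factor $\log(2\chi)$.

**Remark 1.** The proof of Theorem 1 also works with $W=I$ and $\Omega=N$, which replaces $n\log(2\chi)$ by $\log(2N\chi)$. At fixed $\chi$, the order-based bounds therefore matter for long horizons, and the examples of Theorem 3 need a horizon exponential in $m$. For a given plant that is not Schur stable, $\chi$ may itself grow with $N$.

## V. Conclusions

For PGDM and ADMM, the plant-dependent constants in (1) can be replaced by the plant order and the conditioning. For local stability with cold or unshifted warm starts, and large $n$ and $\chi$, the best worst-case numerator is $\Theta(n)$. With active input constraints, $O(n\log2\chi)$ suffices on any fixed fraction of the sublevel set in Assumption 2.

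Three limitations remain. The absolute constants have not been optimized, so the theorems give growth rates rather than practical counts. Whether active constraints require the logarithmic factor is open. Finally, the lower bound does not cover preconditioned solvers or shifted warm starts. With a shifted start completed by the terminal controller, cost decrease alone can ensure stability [15].
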